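# A SHORT CONVERGENCE PROOF FOR THE DOUBLE INERTIAL STOCHASTIC RELAXED FORWARD-BACKWARD-FORWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gibali, Ogwo and Shehu that the double inertial stochastic relaxed forward-backward-forward (DI-SRIFBF) algorithm converges weakly almost surely when its inertial parameters and mini-batch variances are summable. The proof rests on two observations. First, the step-size restriction makes $(1-\rho)\mathrm{Id}+\rho\lambda V$ a strict contraction, so one identity handles relaxation and noise together. Second, the accumulated cost of inertia satisfies a scalar Gronwall inequality, so no weighted Lyapunov function is needed. The argument does not require monotone inertial parameters. It applies whenever $\lambda L<1$ and $\rho(1+\lambda^2L^2)<2$, a range that contains the original one and cannot be enlarged. An $o(1/k)$ rate for the smallest squared discrete velocity follows at once.

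**Keywords.** Double inertia; stochastic forward-backward-forward splitting; monotone inclusion; relaxation; supermartingale; almost sure convergence.

## 1. Introduction

We study the inclusion

$$\text{find } x^*\in\mathcal H \text{ with } 0\in(A+V)(x^*) \tag{1.1}$$

in a separable real Hilbert space $\mathcal H$. Here $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, and $V:\mathcal H\to\mathcal H$ is monotone, $L$-Lipschitz with $L>0$, and accessible only through samples. We assume that $S=\operatorname{zer}(A+V)\neq\emptyset$.

**Deterministic template.** With exact values of $V$, problem (1.1) is solved by Tseng's forward-backward-forward (FBF) method [14]. Solodov and Svaiter [13] interpreted FBF as a proximal step with relative error, followed by a move along an element of $A+V$. We adopt this viewpoint. Boţ, Sedlmayer and Vuong [4] analyzed a relaxed inertial version with step size $\lambda$ and relaxation $\rho$; without inertia, their bound on the relaxation is $\rho<2/(1+\lambda L)$. Maulén, Roldán and Vega [9] treat relaxed inertial FBF within a more general framework.

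**Inertial acceleration.** Following Alvarez and Attouch [1], inertial methods are usually analyzed by adding velocity terms to the squared distance from a solution. Summable inertia can instead be regarded as a perturbation, provided the velocities are bounded. Rosasco, Villa and Vũ [12] assume such a bound for a stochastic forward-backward method. In deterministic problems it can be derived from a Gronwall-type product estimate, as in Hanjing and Suantai [8].

**Stochastic settings.** Vũ [15] proved almost sure convergence of FBF when the conditional root-mean-square errors are summable. Boţ, Mertikopoulos, Staudigl and Vuong [3] used two independent mini-batches for variational inequalities, and needed only summable variances. Cui *et al.* [6] added relaxation and one non-decreasing inertial sequence, with $\lambda L<1/4$. The shortest related proof we know, and the closest to ours, is that of Nguyen and Vinh [10, Theorem 3.5(i)]. It treats $\rho=1$ and one inertial step, whose coefficient is clipped online to force the inertial displacements to be summable.

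**Double inertia.** Gibali, Ogwo and Shehu [7] introduced DI-SRIFBF, which combines relaxation with two unclipped inertial steps. Their main result [7, Theorem 4.8] asserts almost sure weak convergence to an $S$-valued random variable. Its hypotheses are that the two inertial sequences are non-increasing and summable, that the mini-batch variances are summable, and that

$$0<\rho<2,\qquad 0<\lambda\le\frac1L\Big(\sqrt{(1-\rho)^2+\tfrac34(2-\rho)}-|1-\rho|\Big). \tag{1.2}$$

Their argument, the only one we know for this theorem, uses six lemmas, a three-term Lyapunov function with tail-sum weights, and an appendix verifying those weights.

**Our contributions.**

1. **A short proof.** We prove the full theorem from three elementary lemmas. The only convergence theorem needed from probability is Doob's.
2. **Weaker hypotheses.** With no extra work, the proof removes the monotonicity of the inertial sequences and replaces (1.2) by the sharp condition (4.1).

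**Technical highlights.** Let $y_k$ be the extrapolated point and $z_k$ the resolvent point. Up to noise, the whole relaxed update reads

$$x_{k+1}-z_k=G(y_k)-G(z_k),\qquad G:=(1-\rho)\mathrm{Id}+\rho\lambda V.$$

Since $G$ is a contraction, the step from $y_k$ to $x_{k+1}$ reduces the squared distance to $z_k$. By monotonicity, it reduces the squared distance to any solution by at least as much. The expected cost of inertia and noise, accumulated up to time $k$, then bounds all earlier iterates in mean square. It therefore bounds its own next increment, and Gronwall's inequality shows that it stays finite.

**Organization.** Section 2 collects standard facts and Section 3 recalls the algorithm. The proof is in Section 4. Section 5 deduces the rate, and Section 6 concludes.

## 2. Preliminaries

The resolvent $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$ is everywhere defined and nonexpansive [2, Chapter 23]. The sum $A+V$ is maximally monotone [2, Corollaries 20.28 and 25.5]. Hence, by [2, Proposition 20.38],

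$$u_n\in(A+V)(z_n),\quad z_n\rightharpoonup\bar x,\quad u_n\to0\quad\Longrightarrow\quad\bar x\in S. \tag{2.1}$$

We state Opial's lemma [11] with a dense set of test points. This device, used by Combettes and Pesquet [5, Proposition 2.3], means that only countably many null sets must be discarded.

**Lemma 2.1** (Opial's lemma). *Let $D$ be a dense subset of $S$. Suppose that $\|x_k-q\|$ has a finite limit for each $q\in D$, and that all weak sequential cluster points of $\{x_k\}$ lie in $S$. Then $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* The functions $q\mapsto\|x_k-q\|$ are $1$-Lipschitz, so they converge on all of $S$. If $q,q'$ are weak cluster points, then

$$2\langle x_k,q-q'\rangle=\|x_k-q'\|^2-\|x_k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Thus $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The sequence is bounded and has only one weak cluster point, so it converges weakly. □

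**Stochastic framework.** We use the oracle model of [7].

**Assumption 2.2** (Stochastic oracle). *The map $(x,\xi)\mapsto V_\xi(x)$ is measurable and, for $\xi\sim P$ and all $x\in\mathcal H$,*

$$\mathbb E[V_\xi(x)]=V(x),\qquad \mathbb E\|V_\xi(x)-V(x)\|^2\le\sigma^2.$$

*The samples $\xi_{k,i},\xi'_{k,i}$ $(k\ge0,\ 1\le i\le m_k)$ are independent with law $P$.*

Let $\mathcal F_k$ be generated by the samples of iterations $0,\dots,k$, with $\mathcal F_{-1}$ trivial, and put $\mathcal G_k:=\mathcal F_{k-1}\vee\sigma(\xi_{k,1},\dots,\xi_{k,m_k})$. We write $\delta_k:=\sigma^2/m_k$ and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 2.3** (Doob; see [16, Theorem 11.5]). *A real supermartingale $\{M_k\}$ with $\sup_k\mathbb E|M_k|<\infty$ converges a.s. to a finite limit.*

## 3. The DI-SRIFBF Algorithm

We recall the method of [7], with constant step size and relaxation as in [7, Theorem 4.8].

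**Algorithm 1** (DI-SRIFBF). Fix $x_{-1},x_0\in\mathcal H$, $\lambda,\rho>0$, $\beta_k,\gamma_k\in[0,1)$ and batch sizes $m_k\ge1$. Put $p_{-1}=x_{-1}$. For $k=0,1,2,\dots$, compute

$$
\begin{aligned}
p_k&=x_k+\beta_k(x_k-x_{k-1}), & y_k&=p_k+\gamma_k(p_k-p_{k-1}),\\
\mathcal V_k&=\frac1{m_k}\sum_{i=1}^{m_k}V_{\xi_{k,i}}(y_k), & z_k&=J_{\lambda A}(y_k-\lambda\mathcal V_k),\\
\mathcal W_k&=\frac1{m_k}\sum_{i=1}^{m_k}V_{\xi'_{k,i}}(z_k), & x_{k+1}&=(1-\rho)y_k+\rho\big(z_k-\lambda(\mathcal W_k-\mathcal V_k)\big).
\end{aligned}
$$

**Remark 3.1** (Stochastic conditioning). Put $e_k^y:=\mathcal V_k-V(y_k)$ and $e_k^z:=\mathcal W_k-V(z_k)$. The points $x_k,y_k$ are $\mathcal F_{k-1}$-measurable, and $z_k$ is $\mathcal G_k$-measurable. Conditionally on $\mathcal F_{k-1}$ and $\mathcal G_k$ respectively, $e_k^y$ and $e_k^z$ are averages of $m_k$ independent centered vectors. Hence

$$\mathbb E[\|e_k^y\|^2\mid\mathcal F_{k-1}]\le\delta_k,\qquad \mathbb E[\|e_k^z\|^2\mid\mathcal G_k]\le\delta_k,\qquad \mathbb E[e_k^z\mid\mathcal G_k]=0. \tag{3.1}$$

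Since $V$ and $J_{\lambda A}$ are Lipschitz, induction shows that all iterates are square integrable.

## 4. Convergence Analysis

From now on Assumption 2.2 is in force. We put $t:=\lambda L$ and assume

$$t<1,\qquad \rho(1+t^2)<2. \tag{4.1}$$

*Condition (1.2) implies (4.1).* Indeed, (1.2) gives $t^2+2|1-\rho|t\le\frac34(2-\rho)<2-\rho$. For $t\ge1$ the left side would be at least $1+|1-\rho|\ge2-\rho$. So $t<1$, and then $\rho t^2\le t^2+|1-\rho|t<2-\rho$.

**Deterministic and stochastic estimates.** Condition (4.1) is used only through the following lemma.

**Lemma 4.1** (Contraction). *The map $G=(1-\rho)\mathrm{Id}+\rho\lambda V$ is $\kappa$-Lipschitz for some $\kappa\in(0,1)$.*

*Proof.* If $\rho\le1$, the triangle inequality gives $\kappa=1-\rho+\rho t<1$. If $\rho>1$, the cross term $2(1-\rho)\rho\lambda\langle y-z,V(y)-V(z)\rangle$ in $\|G(y)-G(z)\|^2$ is nonpositive because $V$ is monotone. We may then take

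$$\kappa^2=(1-\rho)^2+\rho^2t^2=1-\rho\big(2-\rho(1+t^2)\big)<1. \qquad\square$$

**Lemma 4.2** (Expected descent). *Let $C:=4\rho^2\lambda^2/(1-\kappa)$. For all $x^*\in S$ and $k\ge0$,*

$$\mathbb E\big[\|x_{k+1}-x^*\|^2+(1-\kappa)\|y_k-z_k\|^2\mid\mathcal F_{k-1}\big]\le\|y_k-x^*\|^2+C\delta_k. \tag{4.2}$$

*Proof.* Expanding both distances around $z_k$ gives

$$\|x_{k+1}-x^*\|^2-\|y_k-x^*\|^2=\|x_{k+1}-z_k\|^2-\|y_k-z_k\|^2+2\langle x_{k+1}-y_k,z_k-x^*\rangle. \tag{4.3}$$

By the definition of the resolvent,

$$u_k:=\lambda^{-1}(y_k-z_k)+V(z_k)-V(y_k)-e_k^y\in(A+V)(z_k), \tag{4.4}$$

so $\langle u_k,z_k-x^*\rangle\ge0$. By (3.1), $\mathbb E[\langle e_k^z,z_k-x^*\rangle\mid\mathcal G_k]=0$. Since $x_{k+1}-y_k=-\rho\lambda(u_k+e_k^z)$, the inner product in (4.3) has nonpositive conditional expectation given $\mathcal F_{k-1}$.

The update can also be written as $x_{k+1}-z_k=G(y_k)-G(z_k)+\rho\lambda(e_k^y-e_k^z)$. Lemma 4.1 and the convexity inequality $(\kappa a+b)^2\le\kappa a^2+b^2/(1-\kappa)$ yield

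$$\|x_{k+1}-z_k\|^2\le\kappa\|y_k-z_k\|^2+\frac{\rho^2\lambda^2}{1-\kappa}\|e_k^y-e_k^z\|^2. \tag{4.5}$$

By (3.1), the last term has conditional expectation at most $C\delta_k$. Inserting (4.5) into (4.3) proves (4.2). □

**Inertial bounds.** Fix $x^*\in S$, and collect the cost of inertia and noise in the nonnegative, $\mathcal F_{k-1}$-measurable variable

$$w_k:=2\|x_k-x^*\|\,\|y_k-x_k\|+\|y_k-x_k\|^2+C\delta_k.$$

By (4.2) and the triangle inequality,

$$\mathbb E\big[\|x_{k+1}-x^*\|^2+(1-\kappa)\|y_k-z_k\|^2\mid\mathcal F_{k-1}\big]\le\|x_k-x^*\|^2+w_k. \tag{4.6}$$

Put $s_0:=\max\{\|x_{-1}-x^*\|^2,\|x_0-x^*\|^2\}$. Taking expectations and summing gives

$$\mathbb E\|x_k-x^*\|^2+(1-\kappa)\sum_{j=0}^{k-1}\mathbb E\|y_j-z_j\|^2\le s_k:=s_0+\sum_{j=0}^{k-1}\mathbb E[w_j]. \tag{4.7}$$

**Lemma 4.3** (Double inertial bound). *Suppose that $\theta_k:=2\beta_k+6\gamma_k$ and $\delta_k$ are summable. Then, for all $k\ge0$,*

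$$\|y_k-x_k\|_{L^2}\le\theta_k\sqrt{s_k},\qquad s_k\le R:=\Big(s_0+C\sum_{j\ge0}\delta_j\Big)\exp\Big(2\sum_{j\ge0}\theta_j\Big). \tag{4.8}$$

*Proof.* The sequence $\{s_k\}$ is non-decreasing, so (4.7) and the choice of $s_0$ give $\|x_j-x^*\|_{L^2}\le\sqrt{s_k}$ for $-1\le j\le k$. Hence $\|p_j-x^*\|_{L^2}\le3\sqrt{s_k}$ for the same $j$. The first bound now follows from

$$y_k-x_k=\beta_k(x_k-x_{k-1})+\gamma_k(p_k-p_{k-1}).$$

By the Cauchy–Schwarz inequality,

$$s_{k+1}=s_k+\mathbb E[w_k]\le(1+\theta_k)^2s_k+C\delta_k\le e^{2\theta_k}(s_k+C\delta_k).$$

Iterating gives the second bound. □

**Almost sure weak convergence.** Since (1.2) implies (4.1), the next statement contains [7, Theorem 4.8].

**Theorem 4.4** (Almost sure weak convergence). *Let Assumption 2.2 and (4.1) hold, and let $\sum_k(\beta_k+\gamma_k+\delta_k)<\infty$. Then there is an $S$-valued random variable $X$ such that the iterates of Algorithm 1 satisfy $x_k\rightharpoonup X$ almost surely.*

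*Proof.* **Step 1 (Distances converge).** Fix $x^*\in S$. By (4.6),

$$M_k:=\|x_k-x^*\|^2-\sum_{j=0}^{k-1}w_j$$

is a supermartingale for the filtration $\{\mathcal F_{k-1}\}_{k\ge0}$. By (4.7) and (4.8), $\mathbb E\sum_jw_j\le R$ and $\mathbb E|M_k|\le2R$. Thus $\sum_jw_j<\infty$ a.s., and $M_k$ converges a.s. by Lemma 2.3. Therefore $\|x_k-x^*\|$ has a finite limit a.s.

**Step 2 (Cluster points are solutions).** By (4.7), (4.8) and (3.1),

$$\mathbb E\sum_k\big(\|y_k-z_k\|^2+\|y_k-x_k\|^2+\|e_k^y\|^2\big)\le\frac R{1-\kappa}+R\sum_k\theta_k^2+\sum_k\delta_k<\infty.$$

So, almost surely, all three summands tend to zero. On this event $z_k-x_k\to0$, and $u_k\to0$ by (4.4) and the Lipschitz continuity of $V$. By (2.1), every weak sequential cluster point of $\{x_k\}$ then lies in $S$.

**Step 3 (Opial).** Let $D$ be a countable dense subset of $S$. On a single event of probability one, the conclusion of Step 2 holds and that of Step 1 holds for all $x^*\in D$. On this event, Lemma 2.1 gives $x_k\rightharpoonup X\in S$. Elsewhere, let $X$ be a fixed element of $S$. Each $\langle X,h\rangle$ with $h\in\mathcal H$ is measurable, so $X$ is measurable because $\mathcal H$ is separable. □

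**Remark 4.5** (Sharpness). Neither inequality in (4.1) can be weakened. Take $A=0$, an exact oracle, no inertia and $x_0\ne0$, so that $x_{k+1}=x_k-\rho\lambda V(x_k-\lambda V(x_k))$.

- If $t\ge1$, the operator $V=\lambda^{-1}\mathrm{Id}$ is monotone and $L$-Lipschitz, and $x_k=x_0$ for all $k$.
- If $\rho(1+t^2)\ge2$, take $V(x)=\mathrm iLx$ on $\mathbb C\cong\mathbb R^2$. Then $x_{k+1}=(1-\rho t^2-\mathrm i\rho t)x_k$, and the multiplier has squared modulus $1+\rho t^2(\rho(1+t^2)-2)\ge1$.

In both cases $S=\{0\}$ and $x_k\not\to0$. We claim no priority for the range (4.1) in the deterministic setting; compare [4, 9].

**Remark 4.6** (Relation to existing proofs). Identity (4.3) is the standard one behind the hybrid proximal extragradient method [13]. Applying monotonicity at the noisy point $z_k$ and conditioning on the first batch follows [3, 6, 10], and for $\rho=1$ Lemma 4.2 is essentially contained in [10]. The simplification comes from two places.

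1. The relaxed analyses [4, 6, 7] first estimate the unrelaxed step and then expand its affine combination with $y_k$. In [7], the resulting noise cross terms are controlled through a second, noise-free resolvent point. The contraction $G$ replaces all of this by (4.5).
2. Lemma 4.3, a mean-square counterpart of the product estimate in [8], replaces the Lyapunov function of [7]. The two velocity recursions, the tail-sum weights and the separate treatment of early iterations all disappear. The lemma also avoids the online clipping of [10] and the bounded-velocity hypothesis of [12].

**Remark 4.7** (The noisy resolvent point). The proof of [7, Lemma 4.2] applies an exact-oracle estimate at $z_k$, although $z_k$ is computed from $\mathcal V_k$. The resulting pointwise inequality can fail. For $A=V=0$, $\rho=1$, $y_k=x^*$ and $e_k^z=0$, it reads $0\le(t^2-2)\lambda^2\|e_k^y\|^2$. Keeping $e_k^y$ inside the inclusion (4.4) avoids this problem, and Theorem 4.4 confirms that the main theorem of [7] is true as stated.

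## 5. Rate of Convergence

The same bounds give the $O(1/k)$ rates of [7, Theorem 5.1] in a slightly stronger form. The extra hypothesis $\delta_k=O(1/k^2)$, imposed there for the velocity, is not needed.

**Theorem 5.1** (Rate for discrete velocity). *Under the hypotheses of Theorem 4.4,*

$$\mathbb E\Big[\min_{0\le j\le k}\|y_j-z_j\|^2\Big]\le\frac{R}{(1-\kappa)(k+1)}.$$

*Moreover, both this expectation and $\mathbb E\big[\min_{0\le j\le k}\|x_{j+1}-x_j\|^2\big]$ are $o(1/k)$.*

*Proof.* By (4.7) and (4.8), $\sum_j\mathbb E\|y_j-z_j\|^2\le R/(1-\kappa)$, which gives the displayed bound. Next write

$$x_{j+1}-x_j=(x_{j+1}-z_j)+(z_j-y_j)+(y_j-x_j).$$

Then (4.5) and (4.8) show that $\sum_j\mathbb E\|x_{j+1}-x_j\|^2<\infty$. Finally, the expectation of a minimum is at most the minimum of the expectations, and every summable sequence $a_j\ge0$ satisfies $k\min_{j\le k}a_j\le2\sum_{j\ge k/2}a_j\to0$. □

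## 6. Conclusion

Almost sure weak convergence of DI-SRIFBF follows from one contraction estimate, one scalar Gronwall inequality, and the classical theorems of Doob and Opial. The proof covers the whole range (4.1) and all summable inertial parameters in $[0,1)$. We have not revisited the results of [7] on strong monotonicity and biased oracles.
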